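# DAG-Structured Clustering for All Nearest-Center Partitions: Tight Size Bounds at Accuracy 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a DAG-structured clustering of $N$ points must be if, for every set of centers, it contains a partition that sends each point to a $(1+\varepsilon)$-approximate nearest center. In every space of bounded doubling dimension, $O(N^2)$ nodes suffice, and $O(N\log^3N)$ suffice for data of polynomial spread. In $\mathbb R^d$ the optimal size is $N^2\cdot2^{\tilde\Theta(\varepsilon^{-(d-1)/2})}$. For geodesic spaces and small $\varepsilon$ there is a dichotomy: the optimal size is $\Theta(N^2)$ if the space is doubling and $2^N-1$ otherwise.

## A Setting & Algorithmic Details

### A.1 Nearest-Center Partitions & Universal DAGs

A *DAG-structured clustering* of a dataset $X$ is a family $\mathcal D$ of nonempty subsets of $X$, ordered by inclusion, that includes $X$ and the singletons. A partition is *$\mathcal D$ consistent* if all its clusters belong to $\mathcal D$. Monath et al. (2021) build such families with the algorithm LLAMA. They prove that its output has $O(N^2)$ nodes and contains the target partition of suitably separated data.

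The appeal of a DAG is that it can hold many conflicting partitions at once. We determine the size needed to hold all center-based partitions, with no separation assumption. Throughout, $X$ is a set of $N\ge2$ points in a metric space $(Y,\mathrm{dist})$, and $0<\varepsilon\le1$.

**Definition 1** Given a finite nonempty set of centers $S\subset Y$, a map $\phi:X\to S$ is *accurate* if $\mathrm{dist}(x,\phi(x))\le(1+\varepsilon)\,\mathrm{dist}(x,S)$ for every $x\in X$. Its *cells* are the sets $\phi^{-1}(s)$. A DAG $\mathcal D$ is *$\varepsilon$-universal* if every $S$ has an accurate map whose nonempty cells all belong to $\mathcal D$.

The DAG is fixed before the number and locations of the centers are known, and each center gets at most one node. Let $\mathrm{size}_Y(N,\varepsilon)$ be the number of nodes needed for the worst $N$-point dataset in $Y$.

The *spread* $\Phi$ is the ratio of the largest to the smallest distance in $X$, and we put $\lambda=\min(N,1+\log_2\Phi)$. The space $Y$ has *doubling dimension* at most $\kappa$ if every ball is covered by $2^\kappa$ balls of half the radius. We take $\kappa\ge1$. Our results are as follows.

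- **Doubling spaces (Theorem 1).** For fixed $\varepsilon$ and $\kappa$, every dataset has an $\varepsilon$-universal DAG with $O(N(\lambda+\log^3N))$ nodes. This is always $O(N^2)$.
- **Euclidean space (Theorem 2).** For fixed $d\ge2$ and large $N$, $\mathrm{size}_{\mathbb R^d}(N,\varepsilon)=N^2\cdot2^{\tilde\Theta(\varepsilon^{-(d-1)/2})}$. The tilde hides a factor of at most $\log^3(1/\varepsilon)$.
- **The assumption is necessary (Theorem 3).** In every geodesic space that is not doubling, some datasets require all $2^N-1$ subsets.

Previous work on trees gives constant-factor approximations for one fixed objective (Dasgupta and Long, 2005; Plaxton, 2006). It also recovers targets whose points prefer their own center by a factor such as $1+\sqrt2$ (Awasthi et al., 2012; Balcan and Liang, 2016). A universal DAG replaces both constants by $1+\varepsilon$ (Proposition 1).

Enumerating Voronoi partitions gives $N^{O(dk)}$ candidate clusters for $k$ centers (Inaba et al., 1994). Small universal sets of candidate *centers* are known (Matoušek, 2000; Shenmaier, 2021), but a cell still depends on all $k$ centers. Approximate Voronoi diagrams (Har-Peled, 2001; Arya et al., 2026) are built for a single $S$ and split each cell into many pieces.

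The closest results approximate one Voronoi cell by a polytope with $\tilde O(\varepsilon^{-(d-1)/2})$ facets (Arya and Vigneron, 2003; Bai et al., 2026, Lemma 5.4). They yield $N^{\tilde O(\varepsilon^{-(d-1)/2})}$ candidate clusters, which need not fit together into a partition. Our cells partition $X$ exactly, and the exponent of $N$ is the optimal value 2 for all $\varepsilon$ and $d$.

We use several standard tools: compressed net-trees (Har-Peled and Mendel, 2006), the heavy-path idea (Sleator and Tarjan, 1983), and Minty's (1962) parametrization of monotone sets. The exponent $(d-1)/2$, and the packing of the sphere behind it, are familiar from convex approximation (Dudley, 1974).

### A.2 Nets & Landmarks

Let $\rho$ be the power of two with $32/\varepsilon\le\rho<64/\varepsilon$. Define integers $h,w$ by $2^h=\rho/8$ and $2^w=64\rho$. Balls are closed, and a *level* is an integer $i$.

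Put $X_i=X$ when $2^i$ is below the smallest distance in $X$. For larger $i$, let $X_i$ be a maximal subset of $X_{i-1}$ with pairwise distances greater than $2^i$. Map each point of $X_{i-1}$ to a point of $X_i$ within distance $2^i$, and to itself if it lies in $X_i$. Composing these maps gives $\pi_i:X\to X_i$ with $\mathrm{dist}(x,\pi_i(x))\le2^{i+1}$. The fibers of $\pi_i$ are the *atoms* of level $i$. They coarsen as $i$ grows.

For $s\in Y$ and $0\le j\le\lfloor\log_2N\rfloor$, define
$$g_s(i)=\lfloor\log_2|X\cap B(s,2^i)|\rfloor,\qquad t_s(j)=\inf\{i:g_s(i)\ge j\}.$$
Here $g_s(i)=-\infty$ if the ball contains no data, and $g_s(\infty)=\lfloor\log_2N\rfloor$. We call the values $t_s(j)$ the *landmarks* of $s$.

The number $2^{t_s(j)}$ is the distance from $s$ to its $2^j$-th nearest data point, rounded up to a power of two. That distance is 1-Lipschitz in $s$. So for finite $t_p(j)$,
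$$\mathrm{dist}(s,p)\le2^{t_p(j)-2}\ \Longrightarrow\ |t_s(j)-t_p(j)|\le1.\tag{1}$$

### A.3 Sharing Levels Among Centers

Fix $S$. One center can border other centers at many different scales, which makes its exact cell expensive to describe. However, a distant point cannot distinguish centers that are close together. We therefore let such centers take turns, in three steps.

**Posts.** Put $Z_i=S$ when $2^i$ is below the smallest distance in $S$. For larger $i$, scan the points $q\in Z_{i-1}$ in non-increasing order of $|X\cap B(q,2^{i-2})|$. Keep $q$ in $Z_i$ unless an already kept point lies within $2^i$ of it. The members of $Z_i$ are the *posts* of level $i$. They are pairwise more than $2^i$ apart, and every center is within $2^{i+1}$ of one of them.

Let $\ell(q)$ be the first level with $q\notin Z_{\ell(q)}$, or $\infty$ if there is none. Put $b(q)=\ell(q)+w$.

**Provisional holders.** Suppose $\ell(q)<\infty$. We call $p$ the *host* of $q$, and $q$ a *guest* of $p$, if
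$$p\in Z_{b(q)}\quad\text{and}\quad\mathrm{dist}(p,q)\le2^{b(q)-2}.$$
Since posts are separated, $q$ has at most one host.

The provisional holder of a post $p\in Z_i$ at level $i$ is its guest $q$ with the largest $b(q)\le i$, with ties broken by a fixed order. If there is no such guest, it is $p$ itself. Thus a center $q$ provisionally holds its own post on an interval $(-\infty,a(q))$ with $a(q)\le\ell(q)$. It also holds its host's post on a possibly empty *guest interval* $[b(q),c(q))$.

**Hand-offs.** Let $q$ have a nonempty guest interval, and let $q'$ be the provisional holder of the post $q$ at level $\ell(q)-1$. If $q'=q$, nothing changes. Otherwise let $m(q)$ be the first level $i\ge b(q)$ with $g_q(i)=g_q(c(q))$. Then $q'$ takes over the part $[b(q),m(q))$ of the guest interval, and $q$ keeps $[m(q),c(q))$. In this case $q'$ is a guest of $q$ with $b(q')<\ell(q)$, so
$$c(q')=\ell(q),\qquad\mathrm{dist}(q',q)\le2^{\ell(q)-3}.\tag{2}$$

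The nonempty intervals that a center holds after all hand-offs are its *shifts*. Let $O_i\subseteq S$ be the set of centers holding a post at level $i$.

### A.4 Assigning the Points

Define
$$U_i(s)=\{x\in X:\mathrm{dist}(\pi_{i+h}(x),s)\le\rho2^i\},\qquad U_i=\bigcup_{s\in O_i}U_i(s).$$
We call $U_i\setminus U_{i-1}$ *ring* $i$. It is a union of atoms of level $i+h-1$, and hence of atoms of level $i$.

A *selector* at level $i$ is a map $\psi_i$ into $O_i$, defined on the points $y$ with $\frac14\rho2^i\le\mathrm{dist}(y,O_i)\le2\rho2^i$, such that
$$\mathrm{dist}(y,\psi_i(y))\le\mathrm{dist}(y,O_i)+2^i.$$
The nearest-neighbor map is a selector. Section B.3 uses a different one.

For $x$ in ring $i$ we set $\phi(x)=\psi_i(\pi_i(x))$. For $x\in X\cap S$ we set $\phi(x)=x$. Let $T_i(s)$ be the part of ring $i$ assigned to $s$.

## B Theoretical Analysis

We first show that $\phi$ is accurate. We then count the cells that can arise as $S$ varies.

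### B.1 Accuracy & Structure of the Cells

Put $\sigma(s)=\max(a(s),t_s(0))$. An endpoint of a shift of $s$ is *low* if it is at most $\sigma(s)+2w$. Two levels are *near* if they differ by at most $2w$.

**Lemma 1** Given any set of centers $S$, the shifts have the following properties.

1. $O_i=S$ for all small enough $i$, and $\mathrm{dist}(s,O_i)\le3\cdot2^i$ for all $s\in S$ and all $i$.
2. Each center $s$ has at most three shifts. They are disjoint, and the first is $(-\infty,a(s))$.
3. If $i$ lies in a shift $[e,e')$ of $s$ and $e'>i+2w$, then every other member of $O_i$ is farther than $8\rho2^i$ from $s$.
4. For each $s$, the endpoints that are not low satisfy one of two conditions.
   - **Type I:** for some $c\in\mathbb Z\cup\{\infty\}$, each equals $c$ or is near the last landmark of $s$ that is at most $c$.
   - **Type II:** there are three landmarks of $s$ such that each is near one of them.

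*Proof.* (1) Below all the levels $\ell(q)$, every center holds its own post. By the definition of a host and by (2), a holder at level $i$ is within $2^i$ of its post. Every center is within $2^{i+1}$ of a post.

(2) A center $s$ has at most one host $p$, and it can receive a hand-off only from $p$. Its shifts lie in $(-\infty,\ell(s))$, $[b(s),\ell(p))$ and $[b(p),\infty)$ respectively.

(3) Let $s$ hold the post $p$ at level $i$, and suppose that the holder of another post $q$ is within $8\rho2^i$ of $s$. Then
$$\mathrm{dist}(p,q)\le(8\rho+2)2^i\le2^{i+w-2}.$$
Since $e'>i+2w$, we have $p\in Z_{i+2w}$. Hence $q\notin Z_{i+w}$, and so $i+w<b(q)\le i+2w$. It follows that $q$ is a guest of $p$. The provisional holder of $p$ therefore changes at level $b(q)$. This gives $e'\le i+2w$, a contradiction.

(4) Suppose $q$ is dropped at level $\ell=\ell(q)$ because of a kept point $p'$. The balls of radius $2^{\ell-2}$ around $q$ and $p'$ are disjoint and lie in $B(q,2^{\ell+1})$. By the scanning order, the second contains at least as many data points as the first. So $B(q,2^{\ell+1})$ contains at least twice as many data points as $B(q,2^{\ell-2})$. Depending on whether the smaller ball contains any,
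$$t_q(0)\ge\ell(q)-1\quad\text{or}\quad q\text{ has a landmark in }[\ell(q)-1,\ell(q)+1].\tag{3}$$

If $s$ has no nonempty guest interval, it has one shift and its endpoints are low. Otherwise write the guest interval as $[b,c)$, and let $[e,c)$ be the part that $s$ keeps. We claim that $e$ is low or is near the last landmark $t$ of $s$ with $t\le c$.

If $s$ provisionally holds its own post at level $\ell(s)-1$, then $e=a(s)+w$ is low. If no landmark is at most $c$, then $e\le c<t_s(0)$ is low. In the remaining case $e=\max(b,t)$, and only $e=b>t$ needs an argument. By (3), either $b\le t_s(0)+w+1$, or $t\ge\ell(s)-1=b-w-1$. This proves the claim.

**Case A: $s$ receives no nonempty hand-off.** The claim shows that $s$ has Type I.

**Case B: $s$ receives a nonempty interval $[b(p),m(p))$ from its host $p$.** By (2), $c=\ell(p)$ and $b(p)=c+w$. By (1) and (2), $|t_s(j)-t_p(j)|\le1$ whenever $t_p(j)\ge c-1$. Applying (3) to $p$, the endpoints $c$ and $c+w$ are both low or both near one landmark of $s$. Since $m(p)>b(p)$, the level $m(p)$ is a landmark of $p$, so it is near a landmark of $s$. Together with the claim, this shows that $s$ has Type II. □

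**Lemma 2** Given any $S$ and any selectors, $\phi$ is well defined and accurate. Moreover $U_i(s)\subseteq U_{i+1}(s)$, and both $U_i(s)$ and $T_i(s)$ are unions of level-$i$ atoms contained in $B(s,2\rho2^i)$.

*Proof.* Let $x\in U_i(s)$ and $\mathrm{dist}(s,s')\le6\cdot2^i$. Then
$$\mathrm{dist}(\pi_{i+1+h}(x),s')\le(\rho/4+\rho+6)2^i\le\rho2^{i+1},$$
so $x\in U_{i+1}(s')$. Taking $s'=s$ gives $U_i(s)\subseteq U_{i+1}(s)$. Taking $s'\in O_{i+1}$ from Lemma 1(1) gives $U_i\subseteq U_{i+1}$. For small $i$ we have $U_i(s)=\{s\}\cap X$, and for large $i$ we have $U_i(s)=X$. So the rings partition $X\setminus S$.

Let $x$ lie in ring $i$. From $x\in U_i$ we get $\mathrm{dist}(x,O_i)\le\frac54\rho2^i$. From $x\notin U_{i-1}$ we get $\mathrm{dist}(x,O_{i-1})>\frac38\rho2^i$. By Lemma 1(1) and $\rho\ge32$,
$$\mathrm{dist}(x,S)>(\tfrac38\rho-\tfrac32)2^i\ge(\tfrac14\rho+2)2^i.$$
Since $\mathrm{dist}(x,\pi_i(x))\le2\cdot2^i$, the point $\pi_i(x)$ lies in the domain of $\psi_i$. Furthermore,
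$$\mathrm{dist}(x,\phi(x))\le\mathrm{dist}(x,O_i)+5\cdot2^i\le\mathrm{dist}(x,S)+8\cdot2^i\le(1+32/\rho)\,\mathrm{dist}(x,S).$$
So $\phi$ is accurate. The first inequality also gives $T_i(s)\subseteq B(s,2\rho2^i)$. The remaining statements follow from the definitions. □

**Lemma 3** Given any $S$ and $s\in S$, the cell $\phi^{-1}(s)$ is a union of at most $3(2w+1)$ sets $T_i(s)$ and three differences $E\setminus E'$. Each of $E,E'$ is $\emptyset$, $X$ or a set $U_i(s)$. Every level $i$ that occurs is within $2w+1$ of a finite endpoint of a shift of $s$.

*Proof.* Let $[e,e')$ be a shift of $s$, and let $e<i<e'-2w$. Lemma 1(3) applies at levels $i-1$ and $i$. By Lemma 2, the ball $B=B(s,2\rho2^i)$ then misses $U_i(s')$ and $T_i(s')$ for every other $s'\in O_i$. It also misses $U_{i-1}(s')$ for every other $s'\in O_{i-1}$. Intersecting ring $i$ with $B$ gives
$$T_i(s)=U_i(s)\setminus U_{i-1}(s).$$
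These sets telescope to $U_{e'-2w-1}(s)\setminus U_e(s)$, with $X$ as the first term if $e'=\infty$. For the first shift, the subtracted set is $\{s\}\cap X$. It belongs to the cell, so we may subtract $\emptyset$ instead. The remaining levels of the shift are $e$ and its last $2w$ levels. □

### B.2 Doubling Space Theorem

A *position* is a pair $(z,i)$ with $z\in X_i$. Its parent is $(\pi_{i+1}(z),i+1)$ and its atom is $\pi_i^{-1}(z)$. It is *busy* if another point of $X_i$ lies within $2^{i+w}$ of $z$. Its *rank* is $\lfloor\log_2|X\cap B(z,2^{i+2})|\rfloor$.

Let $\mathcal T$ be the tree of positions after contracting every edge between two non-busy positions. It depends only on $X$ and $\varepsilon$.

**Lemma 4** Given a dataset in a space of doubling dimension at most $\kappa$, the tree $\mathcal T$ has at most $\rho^{O(\kappa)}N$ vertices and height at most $\rho^{O(\kappa)}\lambda$. Atoms and ranks are well defined on $\mathcal T$, and ranks do not decrease toward the root.

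*Proof.* Let $(z,i)$ be busy because of $z'$. One of $z,z'$ leaves the nets at a level in $(i,i+w]$, and we charge the position to that point. A point is charged from at most $w$ levels. By packing, it is charged at most $\rho^{O(\kappa)}$ times from each. So there are at most $\rho^{O(\kappa)}N$ busy positions. They occur on at most $\log_2\Phi+w+1$ levels, because $2^i<\mathrm{dist}(z,z')\le2^{i+w}$.

A non-busy position $(z,i)$ is the only child of $(z,i+1)$, and its atom equals $X\cap B(z,2^{i+2})$. So each contracted piece is a vertical path with constant atom and rank. At most $N$ pieces extend down to level $-\infty$. Each of the others has a busy child. The bounds on size and height follow. Ranks are monotone because $B(z,2^{i+2})\subseteq B(\pi_{i+1}(z),2^{i+3})$. □

For $s\in Y$, let $x_s$ be a data point nearest to $s$. Let $v_i(s)$ be the vertex of $\mathcal T$ containing $(\pi_i(x_s),i)$. Then $v_{i+1}(s)$ is $v_i(s)$ or its parent. If $i\ge t_s(0)$, then $\mathrm{dist}(s,\pi_i(x_s))\le3\cdot2^i$, and comparing balls gives
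$$g_s(i)\le\mathrm{rank}(v_i(s))\le g_s(i+3).\tag{4}$$

A *system of menus* of size $K$ gives each vertex $v$ a family $\mathcal M(v)$ of at most $K$ subsets of $X$, independent of $S$. We require that every $S$ has selectors with $U_i(s),T_i(s)\in\mathcal M(v_i(s))$ whenever $s\in O_i$.

Suppose one of these two sets is nonempty, and put $z=\pi_i(x_s)$. Lemma 2 gives $\mathrm{dist}(s,x_s)\le2\rho2^i$. Hence, for every $x$ in the set,
$$\mathrm{dist}(s,z)\le3\rho2^i\quad\text{and}\quad x,\pi_i(x)\in B(z,5\rho2^i).\tag{5}$$
If $(z,i)$ is not busy, the set must therefore be its atom. So a non-busy vertex needs only two menu entries, $\emptyset$ and its atom.

**Lemma 5** Given a system of menus of size $K$, there is an $\varepsilon$-universal DAG with at most $(wK)^{O(w)}\rho^{O(\kappa)}N(\lambda+\log^3N)$ nodes.

*Proof.* We count the possible cells. Fix $S$ and $s$, and write $v_i=v_i(s)$ and $\sigma=\sigma(s)$. If $a(s)=\infty$, the cell is $X$ by the proof of Lemma 3. So assume that $\sigma$ is finite, and put $\beta=\sigma-3w$.

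Call a level *used* if a nonempty set of that level occurs in Lemma 3. A used level $i$ satisfies $i\ge a(s)-2w-1$. It also satisfies $i\ge t_s(0)-w$, because $B(s,2\rho2^i)$ meets $X$. So $i\ge\beta$, and $v_i$ lies on the path $P$ from $v_\beta$ to the root.

We will name at most four *key* vertices of $P$, one of them $v_\beta$, so that $v_i$ is within $O(w)$ steps of a key vertex for every used level $i$. The vertex $v_\beta$ accounts for all used levels up to $\sigma+O(w)$. This covers the low endpoints, and the endpoints near a landmark below $\sigma+4$.

Let $f_j$ be the first vertex of $P$ with rank at least $j$. For a landmark $t=t_s(j)\ge\sigma+4$, inequality (4) gives
$$\mathrm{rank}(v_{t-4})\le g_s(t-1)<j\le\mathrm{rank}(v_t).$$
So $v_t$ is within four steps of $f_j$.

**Case A: $s$ has Type I.** If $c<\sigma+4$, no further key vertex is needed. Otherwise let $v'=v_{c-3}$, or the root if $c=\infty$. Take $v'$ and $f_{\mathrm{rank}(v')}$ as key vertices.

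The last landmark at most $c$ is $t=t_s(j)$ with $j=g_s(c)$. If $t\ge c-3$, then $v'$ accounts for both $t$ and $c$. Otherwise $g_s(c-3)=g_s(c)$, so $\mathrm{rank}(v')=j$ by (4). This equality also holds when $c=\infty$. Then $f_j$ or $v_\beta$ accounts for $t$. The key vertices are thus determined by $v_\beta$ and one of its ancestors.

**Case B: $s$ has Type II.** Three vertices of the form $f_j$ suffice. They are determined by $v_\beta$ and three values of $j$.

By Lemma 4, the two cases give at most $\rho^{O(\kappa)}N(\lambda+\log^3N)$ tuples of key vertices. For each tuple, the nearby vertices of $P$ offer $O(wK)$ menu entries. The expression in Lemma 3 has $O(w)$ terms, so it can be filled in $(wK)^{O(w)}$ ways.

Let $\mathcal D$ consist of all nonempty sets obtained in this way, together with $X$ and the singletons. It does not depend on $S$, and it contains every nonempty cell. By Lemma 2 it is $\varepsilon$-universal. □

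**Theorem 1** Given a dataset $X$ of $N$ points in a space of doubling dimension at most $\kappa$, there is an $\varepsilon$-universal DAG $\mathcal D$ with
$$|\mathcal D|\le2^{(2/\varepsilon)^{O(\kappa)}}\,N(\lambda+\log^3N).$$

*Proof.* Use nearest-neighbor selectors. At a busy position $(z,i)$, let the menu contain all unions of the atoms $\pi_i^{-1}(z')$ with $z'\in X_i\cap B(z,5\rho2^i)$. By (5) this gives a system of menus. By packing, its size is $2^{\rho^{O(\kappa)}}$. Apply Lemma 5 with $w=O(\log\rho)$. □

### B.3 Euclidean Analysis

In this section $d\ge2$ is fixed, and implied constants depend on $d$. The next lemma gives selectors whose cells all have short descriptions. Its main step bounds the complexity of the whole diagram along the boundary of any one cell.

**Lemma 6** Given $0<\eta\le1/32$, there are lists $\mathcal L(z)$ for $z\in\mathbb R^d$, each consisting of $2^{O(\eta^{-(d-1)/2}\log^2(1/\eta))}$ subsets of $\mathbb R^d$, with the following property. For any finite nonempty $O\subset\mathbb R^d$, put $A=\{y:\frac14\le\mathrm{dist}(y,O)\le2\}$. Then there is a map $\psi:A\to O$ such that:

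1. $|y-\psi(y)|\le\mathrm{dist}(y,O)+\eta$ for all $y\in A$;
2. whenever $s\in O$ and $|s-z|\le3$, we have $\psi^{-1}(s)=A\cap\Gamma$ for some $\Gamma\in\mathcal L(z)$.

*Proof.* Put $\delta=\sqrt{\eta/8}$, and tile $\mathbb R^d$ by a fixed grid of half-open cubes of diameter $\delta$. For a cube $Q$, let $O(Q)$ be the set of centers whose closed Voronoi cell meets $Q$. Let $O'(Q)$ be a maximal subset of $O(Q)$ with pairwise distances greater than $\delta$.

Round each center $p$ to a point $\hat p$ of a fixed lattice of spacing $\Theta(\eta)$, with $|p-\hat p|\le\eta/4$. Rounding is injective on $O'(Q)$. For $y\in A\cap Q$, let $\psi(y)$ be the $p\in O'(Q)$ minimizing $|y-\hat p|$, with ties broken lexicographically by $\hat p$.

**Error.** Let $p$ be a nearest center of $y$. Some $p'\in O'(Q)$ is within $\delta$ of $p$, and $p'$ is a nearest center of some $y'\in Q$. Then
$$|y-p'|^2-|y-p|^2=|y'-p'|^2-|y'-p|^2+2\langle y-y',p-p'\rangle\le2\delta^2.$$
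Both $|y-p|$ and $|y-p'|$ are at least $\frac14$, so they differ by at most $4\delta^2=\eta/2$. Rounding adds at most $\eta/2$. This proves (1).

**Description of a cell.** Translate coordinates so that $s=0$, and let $V$ be its closed Voronoi cell. A cube containing a point of $\psi^{-1}(s)$ meets both $A$ and $V$, so it lies in $B(0,3)\subseteq B(z,6)$.

If a cube lies in the interior of $V$, all its points in $A$ go to $s$. The cubes contained in the convex set $\mathrm{int}\,V\cap B(z,6)$ are consecutive in each row of the grid. They can therefore be specified with $O(\delta^{1-d}\log(1/\delta))$ bits.

Every other cube that meets both $A$ and $V$ also meets $\partial V$. We call these *border cubes*. On them, the points of $A$ that go to $s$ are determined by $\hat s$ and the pairs $(Q,\hat p)$ with $p\in O'(Q)$. All these objects lie within distance $O(1)$ of $z$, so each costs $O(\log(1/\eta))$ bits. It remains to prove
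$$\sum_{Q\text{ border}}|O'(Q)|=O(\delta^{1-d}\log(1/\delta)).\tag{6}$$
We can then let $\mathcal L(z)$ consist of the sets specified by all descriptions of the resulting length.

**Counting pairs.** We use a standard fact about convex sets. For $r=O(1)$, the points of a ball of radius $O(1)$ that lie within $r$ of $\partial V$ have volume $O(r)$. In particular there are $O(\delta^{1-d})$ border cubes. Each contributes $O(1)$ pairs $(Q,p)$ with $|p|\le\delta$.

Every pair has $|p|\le6$. It therefore suffices to show, for each $\theta\in[\delta,6]$, that $O(\delta^{1-d})$ pairs have $\theta<|p|\le2\theta$.

For each such pair choose $y\in Q$ with nearest center $p$. Then $\mathrm{dist}(y,V)\le\delta$. Color the cubes with $O(1)$ colors so that cubes of the same color are more than $\delta$ apart, and restrict to one color. Two distinct pairs $(y,p)$ and $(y',p')$ now satisfy
$$|y-y'|>\delta\quad\text{or}\quad|p-p'|>\delta.\tag{7}$$

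Slide $y$ toward its center by setting $y_\alpha=(1-\alpha)y+\alpha p$ for $\alpha\in[0,1]$. The center $p$ remains nearest to $y_\alpha$, and
$$\alpha|p|/2\le\mathrm{dist}(y_\alpha,V)\le\delta+\alpha|p|.\tag{8}$$
The lower bound holds because $V\subseteq\{x:\langle x,p\rangle\le|p|^2/2\}$, while $\langle y_\alpha,p\rangle\ge(1+\alpha)|p|^2/2$. The upper bound holds because $(1-\alpha)V\subseteq V$.

Let $\alpha$ range over the multiples of $4\delta/\theta$ in $[0,\frac12]$. There are at least $\theta/(8\delta)$ of them. We claim that the points $y_\alpha+p$, over all pairs and all these $\alpha$, are pairwise more than $\delta/4$ apart.

Suppose that $|(y_\alpha+p)-(y'_{\alpha'}+p')|\le\delta/4$ with $\alpha\ge\alpha'$. Adding the two nearest-center inequalities gives $\langle y_\alpha-y'_{\alpha'},\,p-p'\rangle\ge0$. Hence $|y_\alpha-y'_{\alpha'}|\le\delta/4$ and $|p-p'|\le\delta/4$. With $\gamma=(\alpha-\alpha')/(1-\alpha')$ we have
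$$y'=\frac{y'_{\alpha'}-\alpha'p'}{1-\alpha'},\qquad y_\gamma=\frac{y_\alpha-\alpha'p}{1-\alpha'},$$
so $|y'-y_\gamma|\le3\delta/4$. By (8),
$$(\alpha-\alpha')\theta/2\le\mathrm{dist}(y_\gamma,V)\le7\delta/4.$$
This forces $\alpha=\alpha'$. Then $y_\gamma=y$, and (7) shows that the two pairs coincide. The claim follows.

The point $y_\alpha$ is not in the interior of $V$. So by (8), each point $y_\alpha+p$ lies within $4\theta$ of $\partial V$, and it has norm $O(1)$. By volume, there are $O(\theta\delta^{-d})$ such points. Dividing by $\theta/(8\delta)$ leaves $O(\delta^{1-d})$ pairs, which proves (6). □

The lower bound below also holds for $d=1$.

**Lemma 7** Given $\varepsilon\le1/16$, let $u_1,\dots,u_M\in\mathbb R^d$ be unit vectors at pairwise distance at least $4\sqrt\varepsilon$, and let $n$ be an integer with $3\le n\le N/M$. There is an $N$-point dataset of spread at most $10N\varepsilon^{-n}$ on which every $\varepsilon$-universal DAG satisfies
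$$|\mathcal D|\ge\Big\lfloor\frac N{nM}\Big\rfloor\binom{n-1}2\sqrt{2^M-1}.$$

*Proof.* Put $L=1/\varepsilon$. A *tower* has layers $k=1,\dots,n$, where layer $k$ is $\{L^ku_1,\dots,L^ku_M\}$. Place translated towers along a line at spacing $10L^n$, truncating the last one to obtain $N$ points. All distances lie between $1$ and $10NL^n$.

Fix a complete tower, centered at $0$. Choose $2\le b<c\le n$ and a proper subset $J$ of $\{1,\dots,M\}$. Let $S$ consist of:

- the *inner* centers $0$ and $L^bu_1$;
- the centers $(2-3\varepsilon)L^cu_j$ for $j\in J$;
- all data points in layers above $c$ or in other towers.

Let $C$ and $C'$ be the cells of $0$ and $L^bu_1$ under an accurate map. A data point that is a center must go to itself. So both cells lie in layers at most $c$ of this tower, and $L^bu_1\in C'$. All layers below $b$ lie in $C$, because for their points every other center is at least $L-1$ times as far as $0$.

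Now consider layer $c$, with distances measured in units of $L^c$. The point $u_j$ is at distance $1$ from $0$, and at least $1-\varepsilon$ from both inner centers.

**Case A: $j\in J$.** There is a center at distance $1-3\varepsilon$ from $u_j$. Since $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$, the point is not in $C\cup C'$.

**Case B: $j\notin J$.** For every $j'\in J$,
$$|u_j-(2-3\varepsilon)u_{j'}|^2=(1-3\varepsilon)^2+(2-3\varepsilon)|u_j-u_{j'}|^2\ge1+10\varepsilon>(1+\varepsilon)^2.$$
Centers of the third kind are farther than $2$ from $u_j$. So the point is in $C\cup C'$.

Give each nonempty proper subset of the tower a *signature* of two numbers. If the set contains layer 1, the first number is the lowest layer that it does not fully contain. Otherwise the first number is the lowest layer that it meets. The second number is the highest layer that it meets.

Each of $C,C'$ that meets layer $c$ has signature $(b,c)$. As $J$ varies, every nonempty subset of layer $c$ therefore arises as the part in that layer of a union of at most two nodes with this signature. So at least $\sqrt{2^M-1}$ nodes have this signature. Summing over signatures and towers gives the bound. □

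**Theorem 2** Given $d\ge2$ and $\varepsilon\le1/16$, every dataset of $N$ points in $\mathbb R^d$ has an $\varepsilon$-universal DAG with at most
$$2^{O(\varepsilon^{-(d-1)/2}\log^3(1/\varepsilon))}\,N(\lambda+\log^3N)$$
nodes. Moreover, there is a constant $C_d$ such that for all $N\ge C_d\,\varepsilon^{-(d-1)/2}$,
$$\Omega(N^2)\cdot2^{\Omega(\varepsilon^{-(d-1)/2})}\ \le\ \mathrm{size}_{\mathbb R^d}(N,\varepsilon)\ \le\ N^2\cdot2^{O(\varepsilon^{-(d-1)/2}\log^3(1/\varepsilon))}.$$

*Proof.* At level $i$, take $\rho2^i$ as the unit of length and apply Lemma 6 with $O=O_i$ and $\eta=1/\rho$. The resulting map is a selector.

At a busy position $(z,i)$, let the menu contain all sets $\{x\in G:\pi_i(x)\in\Gamma\}$. Here $\Gamma\in\mathcal L(z)\cup\{\mathbb R^d\}$, and $G$ is a union of atoms of level $i+h-1$ that meet $B(z,5\rho2^i)$. There are $O(1)$ such atoms, because their net points are more than $\rho2^i/16$ apart.

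By (5), $U_i(s)$ is one of the sets $G$. To obtain $T_i(s)$, let $G$ be the union of those atoms that lie in ring $i$, and take $\Gamma$ from Lemma 6(2). So we have a system of menus with $\log K=O(\rho^{(d-1)/2}\log^2\rho)$. Lemma 5 gives both upper bounds.

For the lower bound, the unit sphere contains $M=\Theta(\varepsilon^{-(d-1)/2})$ points at pairwise distance at least $4\sqrt\varepsilon$. Lemma 7 with $n=\lfloor N/M\rfloor$ gives $\Omega(N^22^{M/2}/M^2)$ nodes, which is $\Omega(N^22^{M/4})$. □

The dependence on the spread is also tight over a wide range. Fix $\varepsilon$ and $d$, and suppose $\log^3N\le\log\Phi\le N$. Lemma 7 with $n=\Theta(\log\Phi)$ shows that the worst dataset of spread at most $\Phi$ needs $\Theta(N\log\Phi)$ nodes.

### B.4 Dichotomy Theorem

A space is *geodesic* if any two points are joined by an isometric copy of an interval. Examples include normed spaces, complete connected Riemannian manifolds and metric trees.

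**Theorem 3** Given a geodesic space $Y$ with at least two points and a fixed $\varepsilon\le1/16$,
$$\mathrm{size}_Y(N,\varepsilon)=\begin{cases}\Theta(N^2)&\text{if }Y\text{ has finite doubling dimension,}\\2^N-1&\text{otherwise.}\end{cases}$$

*Proof.* In the doubling case, Theorem 1 gives the upper bound. For the lower bound, use Lemma 7 with $d=M=1$ and $n=N$. Its data points and centers lie in an interval, which we rescale into a geodesic of $Y$.

Now suppose that $Y$ is not doubling. Then it contains arbitrarily large finite sets whose pairwise distances lie within a factor of 4 of each other. By Ramsey's theorem, the factor can be reduced to $1.01$. After rescaling, we obtain points $s,p_1,\dots,p_{2N^2}$ with pairwise distances in $[1,1.01]$. We construct $X$ so that every nonempty $C\subseteq X$ is forced to be a cell.

**Case A: some $y\in Y$ is within $0.7$ of $N$ of the points $p_j$.** Let $X$ consist of these $N$ points. Then $y\notin X$. For $S=\{y\}\cup(X\setminus C)$, every accurate map gives $y$ the cell $C$.

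**Case B: there is no such $y$.** Let $x_j$ be the point at distance $0.45$ from $p_j$ on a geodesic from $p_j$ to $s$. Then $\mathrm{dist}(x_j,s)\in[0.55,0.56]$.

Join distinct indices $j,j'$ if $\mathrm{dist}(x_j,p_{j'})\le0.7$ or $\mathrm{dist}(x_{j'},p_j)\le0.7$. This graph has average degree at most $2N-2$, so it has an independent set of size $N$. Let $X$ consist of the corresponding points $x_j$, which are distinct.

Take $S=\{s\}\cup\{p_j:x_j\in X\setminus C\}$. Points of $C$ must go to $s$, because $0.56(1+\varepsilon)<0.7$. The other points cannot, because $0.45(1+\varepsilon)<0.55$. So the cell of $s$ is $C$. □

### B.5 Recovery & Complexity

**Proposition 1** Given an $\varepsilon$-universal DAG $\mathcal D$, the following hold.

1. Let $\mathcal H^\star$ be a partition whose clusters $C$ have distinct centers $s_C\in Y$. Call $x\in C$ *clear* if $(1+\varepsilon)\,\mathrm{dist}(x,s_C)<\mathrm{dist}(x,s_{C'})$ for all $C'\ne C$. Some $\mathcal D$ consistent partition agrees with $\mathcal H^\star$ on all clear points. If all points are clear, then $\mathcal H^\star\subset\mathcal D$.
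2. For every $k$, every $z>0$ and all weights $\omega_x\ge0$, some $\mathcal D$ consistent partition into at most $k$ clusters is within a factor $(1+\varepsilon)^z$ of optimal for the cost $\sum_C\inf_{s\in Y}\sum_{x\in C}\omega_x\,\mathrm{dist}(x,s)^z$.

*Proof.* An accurate map for $S=\{s_C\}$ must send each clear point to its own center, which gives (1). For (2), raise the accuracy inequality to the power $z$ and sum with the weights. Then take the infimum over sets $S$ of at most $k$ centers, noting that $X$ has finitely many partitions. □

**Proposition 2** There is a dataset of $N=3n$ points on the line with $2^n$ partitions in which every point is clear with respect to the centroids for all $\varepsilon<1$, and no tree contains two of these partitions.

*Proof.* Take the triples $\{10j,10j+1,10j+2\}$ for $j=1,\dots,n$. Split each into an adjacent pair and a singleton, in either of two ways. Every point is at least twice as far from any other centroid as from its own. Two different partitions contain two overlapping pairs, which cannot both be nodes of a tree. □

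**Proposition 3** *(Time Complexity)*. For fixed $\varepsilon$ and $\kappa$, the DAG of Theorem 1 can be listed in polynomial time from the pairwise distances in $X$.

*Proof.* Nets change, and positions are busy, only at levels within $w+1$ of the logarithm of a pairwise distance. So $\mathcal T$, its ranks and its menus can be computed in polynomial time. The proof of Lemma 5 then lists $O(N^2)$ Boolean expressions of bounded length. □

**Can nearest-neighbor merging build a universal DAG?** The space bound of Monath et al. (2021) limits LLAMA to $N(N+1)/2$ nodes. By Theorem 2, this is too few for universality in the plane once $\varepsilon$ is small. By Theorem 1, it falls short only by a factor independent of $N$. We leave open whether a variant that merges each cluster with a bounded number of neighbors can be universal. We also leave open the factor $\log^3(1/\varepsilon)$ in Theorem 2, and the exact power of $\log N$ for data of polynomial spread.

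## References

- S. Arya, D. M. Mount, A. Vigneron, J. Xia (2026). Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466.
- S. Arya, A. Vigneron (2003). Approximating a Voronoi cell. Technical report, HKUST.
- P. Awasthi, A. Blum, O. Sheffet (2012). Center-based clustering under perturbation stability. *Information Processing Letters*.
- T. Bai, J. W. Bjerde, F. V. Fomin, Y. H. More, X. Xu (2026). The blessing of low dimensionality for $(k,z)$-clustering. arXiv:2612.27002.
- M.-F. Balcan, Y. Liang (2016). Clustering under perturbation resilience. *SIAM Journal on Computing*.
- S. Dasgupta, P. M. Long (2005). Performance guarantees for hierarchical clustering. *JCSS*.
- R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.
- S. Har-Peled (2001). A replacement for Voronoi diagrams of near linear size. *FOCS*.
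- S. Har-Peled, M. Mendel (2006). Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*.
- M. Inaba, N. Katoh, H. Imai (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*.
- J. Matoušek (2000). On approximate geometric $k$-clustering. *Discrete & Computational Geometry*.
- G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*.
- N. Monath, M. Zaheer, K. A. Dubey, A. Ahmed, A. McCallum (2021). DAG-structured clustering by nearest neighbors. *AISTATS*.
- C. G. Plaxton (2006). Approximation algorithms for hierarchical location problems. *JCSS*.
- V. Shenmaier (2021). Linear-size universal discretization of geometric center-based problems in fixed dimensions. arXiv:2108.10900.
- D. D. Sleator, R. E. Tarjan (1983). A data structure for dynamic trees. *JCSS*.
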